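# SHARP SIGNAL THRESHOLDS FOR SELECTING A FEW DYNAMIC RESPONSES IN MULTIVARIATE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Khare and Su (2024) divide the $r$ responses of a multivariate linear regression into dynamic, ancillary, and static responses, and recover this division under eigenvalue, incoherence, and signal size conditions. We determine the signal strength needed to recover the dynamic responses exactly, including its leading constant. We assume sub-Gaussian errors with unknown covariance, a fixed number of predictors, and at most $d$ dynamic and $m$ ancillary responses. We also require that $(d+m)\log r=o(n)$ and that $\log(2d)$ be negligible relative to the squared marginal signal-to-noise ratio. No incoherence condition is used. If the eigenvalues of the error correlation matrix are bounded below and $\log(2d)=o(\log r)$, the minimax threshold for the squared signal is $2\log r$ times the variance of the oracle estimator that adjusts for the true ancillary responses. It is attained in polynomial time. Without an eigenvalue bound, the threshold also involves the marginal variance, and it forms a staircase when $m$ is a power of $r$. Under an additional partial correlation condition, the ancillary and static responses are recovered as well.

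**Key words and phrases:** Ancillary response, exact recovery, high-dimensional data, minimax threshold, response variable selection.

## 1. Introduction

We observe $n$ independent copies of $(\mathbf X,\mathbf Y)$ from the model

$$\mathbf Y=\alpha+\beta\mathbf X+\varepsilon,\tag{1.1}$$

with $r$ responses and $p$ predictors. The predictors have a fixed distribution with mean $\mu_X$ and positive-definite covariance $\Sigma_X$. The error is independent of $\mathbf X$ and has mean zero and positive-definite covariance $\Sigma=\Omega^{-1}$. We keep $p$ fixed, while $r$ may be far larger than $n$.

**Motivation.** A response is *dynamic* if its row of $\beta$ is nonzero. A nondynamic response is *ancillary* if it is partially correlated with a dynamic one, and *static* otherwise. Once the categories are known, the ancillary responses reduce the variance with which $\beta$ is estimated (Su et al. (2016); Khare and Su (2024)).

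Theorem 3 of Khare and Su (2024) shows that the categories can be selected consistently when $r>n$. As summarized in their Section 3.5, it assumes sub-Gaussian errors, bounded eigenvalues, growth restrictions, and minimum signal sizes. It also needs incoherence and signal conditions that make an estimator of the whole of $\Omega$ consistent. It gives no necessary condition, and so leaves open how far the ancillary responses can help to *find* the dynamic ones.

We answer this question when the dynamic responses are few, in the sense of (2.3) below. Theorems 1 and 2 give matching sufficient and necessary conditions for selecting them. The sufficient condition needs no incoherence, no eigenvalue bound, and no sparsity of $\Omega$ among the nondynamic responses. For well-conditioned errors, the full oracle variance reduction is available for selection, even if the ancillary responses cannot be identified. For ill-conditioned errors this can fail, and the theorems give the exact loss.

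**Connections with existing literature.** Other consistent response selectors include those of An and Zhang (2017) and Hu et al. (2023). Sharp recovery thresholds for a sparse mean were found by Butucea et al. (2018) for independent noise, and by Gao and Stoev (2020) for thresholding rules under dependence. Both are stated in terms of marginal variances. Hall and Jin (2010) showed that correlation can help in signal detection.

The closest results are those of Li and Zhong (2017) and Jin, Zhang and Zhang (2014). Li and Zhong obtain recovery boundaries in terms of the diagonal of $\Omega$. They assume Gaussian errors, bounded eigenvalues, approximate sparsity of every row of $\Omega$, and randomly located signals. Jin, Zhang and Zhang obtain the optimal Hamming risk for random signals and a known sparse Gram matrix, which corresponds to our $\Omega$. Both papers allow polynomially many signals at the threshold, which we do not. In exchange, our signals may be located arbitrarily and may cancel one another, and $\Omega$ is unknown and need not be estimable. To our knowledge, the threshold (3.2) is new.

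Several tools are borrowed. Testing small connected sets comes from Jin, Zhang and Zhang (2014), and screening with split samples from Wasserman and Roeder (2009). Step 1 of our algorithm is a matching pursuit (Mallat and Zhang (1993)), analyzed by the perceptron argument of Novikoff (1962). The forward selection bound follows Natarajan (1995) and Shalev-Shwartz, Srebro and Zhang (2010), and Lemma 3 is a strong converse in the manner of Wolfowitz (1957). Our ancillary step is a kick-one-out rule (compare Oda, Yanagihara and Fujikoshi (2021)). It avoids eigenvalue conditions through partial correlations, as in Misra, Vuffray and Lokhov (2020).

**Outline of the paper.** Section 2 defines the categories and two measures of signal strength. Sections 3.1–3.3 construct the selector and establish the threshold. Section 3.4 treats well-conditioned errors, and Section 3.5 treats ancillary selection and estimation. Section 4 gives examples. All proofs are in the Supplementary Material that follows.

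## 2. Categories of Response Variables

We use the precision matrix form of the categories, equation (2.5) of Khare and Su (2024).

**Definition 1.** Let $\beta_j$ be the $j$th row of $\beta$. Set $\mathcal D=\{j:\beta_j\ne0\}$ and $\mathcal A=\{l\notin\mathcal D:\Omega_{\mathcal D,l}\neq0\}$, and let $\mathcal S$ contain the remaining indices.

For $j\in\mathcal D$, write

$$\theta_j=n\beta_j\Sigma_X\beta_j^T,\qquad \sigma_j^2=\Sigma_{jj},\qquad v_j=(\Omega_{\mathcal D}^{-1})_{jj},$$

where $\Omega_{\mathcal D}$ is the $\mathcal D\times\mathcal D$ block of $\Omega$. The ratio $\theta_j/\sigma_j^2$ measures the signal in response $j$ alone. The next standard fact shows that $\theta_j/v_j$ measures it after adjustment for the true ancillary responses.

**Proposition 1.** *For $j\in\mathcal D$, let $u_j^{*T}$ be the row of $\Omega_{\mathcal D}^{-1}\Omega_{\mathcal D,\cdot}$ indexed by $j$. Its $j$th entry is one, and its other nonzero entries lie in $\mathcal A$. The variable $u_j^{*T}\varepsilon$ has variance $v_j$ and is uncorrelated with every nondynamic error. If the eigenvalues of the error correlation matrix are at least $\phi$, then $\phi\sigma_j^2\le v_j\le\sigma_j^2$.*

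**Definition 2.** Fix $K\ge1$. For integers $d,m\ge1$ and numbers $\phi\in[0,1]$ and $a\ge b>0$, let $\Theta$ be the class of models (1.1) with the following properties. First, $|\mathcal D|\le d$, $|\mathcal A|\le m$, and the eigenvalues of the error correlation matrix are at least $\phi$. Second,

$$\mathbb E\exp(y^T\varepsilon)\le\exp(K^2y^T\Sigma y/2)\quad\text{for all }y\in\mathbb R^r.\tag{2.1}$$

Third,

$$\theta_j\ge\max(a^2v_j,\ b^2\sigma_j^2)\quad\text{for all }j\in\mathcal D.\tag{2.2}$$

The choice $\phi=0$ imposes no eigenvalue condition. Gaussian errors always satisfy (2.1). The quantities $r,d,m,\phi,a,b$ may vary with $n$, subject to

$$r\to\infty,\qquad d+m\le r,\qquad (d+m)\log r=o(n),\qquad \log(2d)=o(b^2).\tag{2.3}$$

All probabilities are conditional on the predictors, and all results hold for almost every predictor sequence.

## 3. Response Variable Selection

### 3.1. Construction of test statistics

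Put $M=\min(m+1,1/\phi)$, with $1/0=\infty$. Fix $\eta\in(0,1/20]$ and let $\gamma=1+2\eta$. Choose $w=w_n$ such that

$$\log(2d)=o(w),\qquad w=o(b^2),\qquad dw=o(n),$$

which is possible by (2.3). Define

$$Q=\lceil e^wM\rceil,\qquad x_s=\log r+(s-1)\log Q+w.$$

Split the sample into consecutive parts $0,1,2$ of sizes $n_0=n_1=\lfloor\eta n\rfloor$ and $n_2=n-2n_0$. Divide each response by its residual standard deviation in part 0, and let $R$ be the residual correlation matrix of part 0. If these quantities or the regressions below are undefined, the selector returns the empty set.

Let $\widetilde\beta^{(k)}$ be the ordinary least squares (OLS) estimator from part $k$, and let $S_X$ be the sample covariance of all the predictors. Put

$$Z^{(k)}=\sqrt n\,\widetilde\beta^{(k)}S_X^{1/2},\qquad \mu=\sqrt n\,\beta S_X^{1/2}.$$

A subscript on these $r\times p$ matrices denotes a row. Let $\omega_i=Z^{(0)}_i/\|Z_i^{(0)}\|$, or a fixed unit row vector if $Z_i^{(0)}=0$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product and $e_i$ for the coordinate vectors. Set $\|\Lambda\|_R^2=\operatorname{tr}(\Lambda^TR\Lambda)$, and define $\|\Lambda\|_\Sigma$ likewise.

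With $\kappa=3(px_1/\eta)^{1/2}$, each part supplies one set:

$$\begin{aligned}
C_0&=\{i:\|Z_i^{(0)}\|>\kappa\},\\
H&=\{i:\langle\omega_i,Z_i^{(1)}\rangle>3(w/\eta)^{1/2}\},\\
G&=\{i:\langle\omega_i,Z_i^{(2)}\rangle>\gamma(2\log Q+2w)^{1/2}\}.
\end{aligned}$$

The set $C_0$ holds the responses that are plainly dynamic. The sets $H$ and $G$ may contain very many false positives, but they are accurate on short lists chosen independently of them.

### 3.2. Computational algorithm

Given a set $C$ of responses already selected, a *search* from a root $j\notin C$ tries to adjust response $j$ using nondynamic responses only. It keeps a path $P$, an excluded set $E$, and an $r\times p$ matrix $\Lambda$. Initially $P=(j)$, $E=C\cup\{j\}$, and $\Lambda=e_j\omega_j$. All ties are broken by a fixed rule.

**Step 1.** While some $i\notin E$ has $\|(R\Lambda)_i\|>\eta$, examine the smallest such $i$. If $i\in H$, add it to $E$. Otherwise, replace $\Lambda_i$ by $\Lambda_i-(R\Lambda)_i$.

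**Step 2.** Minimize $\|u\|_R$ over vectors $u\in\mathbb R^r$ with $u_j=1$ and at most $m$ other nonzero entries, all outside $E$. Let $N$ index the $Q$ largest of these other nonzero entries in absolute value, or all of them if there are fewer than $Q$.

**Step 3.** If $N\cap G=\emptyset$, stop. If $N\cap G\neq\emptyset$ and $|P|=d$, abandon the search. Otherwise, take the smallest $l\in N\cap G$. Append it to $P$, add it to $E$, add $e_l\omega_l$ to $\Lambda$, and return to Step 1.

A search that stops with $|P|=s$ *certifies* its root if

$$\max\left\{\frac{\langle\Lambda,Z^{(2)}\rangle}{(\gamma s)^{1/2}},\ \frac{\langle u\omega_j,Z^{(2)}\rangle}{\|u\|_R}\right\}>\gamma^2(2x_s)^{1/2}.\tag{3.1}$$

Each extension of the path multiplies the number of possible tests by at most $Q$. Because of Step 1, each dynamic response on the path also adds about $b^2$ to the squared mean of the first statistic. The threshold below balances these two effects.

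A certificate shows only that some member of the path is dynamic, so the selector works in rounds, starting from $C=C_0$. In each round, search from every $j\notin C$, and draw an arrow from $j$ to each member of its path. *Accept* $j$ if it is certified and can be reached along arrows from every member of its path. Add all accepted responses to $C$. When a round accepts none, return $\widehat{\mathcal D}=C$.

### 3.3. Theoretical properties

Let $L_s=\log r+(s-1)\log M$, and define

$$\Gamma=\min\left\{\frac{b^2}{2\log M},\ \min_{1\le s\le d}\frac{\max(a^2,sb^2)}{2L_s}\right\},\tag{3.2}$$

where $s$ ranges over the integers and the first ratio is infinite if $M=1$.

**Theorem 1.** *Assume (2.3), and suppose that $\Gamma\ge1+\tau$ for all large $n$, where $\tau\in(0,1]$ is fixed. With $\eta=\tau/20$,*

$$\sup_\Theta\mathbb P(\widehat{\mathcal D}\ne\mathcal D)=O(d^3e^{-w})\to0.$$

**Theorem 2.** *Assume (2.3), and assume that either $\phi=0$ or $\log(a/b)=o(b^2)$. Suppose that $\Gamma\le1-\tau$ for all large $n$, where $\tau\in(0,1)$ is fixed. Then every selector $\widetilde{\mathcal D}$ satisfies*

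$$\inf_\Theta\mathbb P(\widetilde{\mathcal D}=\mathcal D)\to0.$$

*This remains true if the errors are Gaussian and $\Sigma$ is known.*

Thus, under these conditions, the transition occurs at $\Gamma=1$, and knowing $\Sigma$ does not move it.

**Remark 1.** If $b^2/\log r\to\infty$, then $\Gamma\to\infty$, and we may choose $w$ with $w/\log r\to\infty$. The error probability is then $O(r^{-c})$ for every $c>0$, as in Theorem 3 of Khare and Su (2024).

### 3.4. Selection with well-conditioned errors

Step 2 is a best subset regression, whose cost can be exponential in $m$. When $\phi$ is fixed and positive, we replace it by $k_1=\lceil(mn/\log r)^{1/2}\rceil$ steps of forward selection among the responses outside $E$. The list $N$ is formed as before.

**Theorem 3.** *Fix $\phi\in(0,1]$ and $c>0$. Assume the first three conditions in (2.3) and $\log(2d)=o(\log r)$. Consider the class of Definition 2 with (2.2) replaced by*

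$$\theta_j\ge 2c\,v_j\log r\quad\text{for all }j\in\mathcal D.$$

1. *If $c>1$, the forward selection version, with $\eta$ small enough, recovers $\mathcal D$ with probability tending to one uniformly over the class. Its running time is polynomial in $n$ and $r$.*
2. *If $c<1$, the worst-case probability of recovery tends to zero for every selector.*

Theorem 3 places no lower bound on the nonzero entries of $\Omega$. It therefore applies even when $\mathcal A$ cannot be recovered.

### 3.5. Selection consistency for all three categories

Let $\widehat\Sigma$ be the residual covariance of the full sample. For $j\in\widehat{\mathcal D}$ and $F\subset\widehat{\mathcal D}^c$, let $\widehat v_j(F)$ be the minimum of $u^T\widehat\Sigma u$ over vectors with $u_j=1$ and at most $m$ other nonzero entries, all in $F$. Choose $\lambda_n\to0$ with $m\log r=o(n\lambda_n)$, and set

$$\widehat{\mathcal A}=\{l\notin\widehat{\mathcal D}:\widehat v_j(\widehat{\mathcal D}^c\setminus\{l\})>(1+\lambda_n)\widehat v_j(\widehat{\mathcal D}^c)\text{ for some }j\in\widehat{\mathcal D}\}.$$

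Let $\widehat{\mathcal S}$ contain the remaining indices. Write $\rho_{jl}$ for the partial correlation of $\varepsilon_j$ and $\varepsilon_l$ given the other nondynamic errors.

**Theorem 4.** *Assume the conditions of Theorem 1, and restrict $\Theta$ to the models in which $\max_{j\in\mathcal D}\rho_{jl}^2\ge4\lambda_n$ for every $l\in\mathcal A$.*

1. *Uniformly over these models, $(\widehat{\mathcal D},\widehat{\mathcal A},\widehat{\mathcal S})=(\mathcal D,\mathcal A,\mathcal S)$ with probability tending to one.*
2. *Let $\widehat\beta$ be the coefficient of $\mathbf X$ in the OLS regression of $\mathbf Y_{\widehat{\mathcal D}}$ on $(1,\mathbf X,\mathbf Y_{\widehat{\mathcal A}})$. If the errors are Gaussian and $|\mathcal D|\geq1$ is fixed, then $\sqrt n\,\Omega_{\mathcal D}^{1/2}(\widehat\beta-\beta_{\mathcal D})\Sigma_X^{1/2}$ converges in distribution to a matrix of independent standard normal variables.*

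These are the selection and oracle conclusions of Theorems 3 and 4 of Khare and Su (2024), without incoherence or eigenvalue conditions. We do not claim that the condition on $\rho_{jl}$ is optimal, or that it is implied by their signal conditions. Our sharpness claims concern $\mathcal D$ only.

## 4. Examples

### 4.1. A bounded number of ancillary responses

Let $p=1$, $\mathcal D=\{1\}$, and let the errors be Gaussian with unit variances. Suppose that the first two errors have a fixed correlation $\rho\in(0,1)$, and that all other correlations vanish. The largest static $z$-statistic is $(1+o_P(1))(2\log r)^{1/2}$. Ranking the responses by their own $z$-statistics therefore needs $\theta_1\ge(2-o(1))\log r$. By Theorem 3, $\theta_1\ge2c(1-\rho^2)\log r$ is enough for any $c>1$. For $\rho^2=0.9$, this lowers the threshold by a factor of ten.

More generally, let $d$ and $m$ be fixed, $\log r=o(n)$, and $\phi=0$. Theorem 1 applies whenever $a^2\ge2c\log r$ with $c>1$ and $b\to\infty$. The marginal signal may therefore diverge arbitrarily slowly.

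### 4.2. Many ancillary responses

Let $\phi=0$ and $m=\lfloor r^\vartheta\rfloor$ with $0<\vartheta<1$. Suppose that $m\log r=o(n)$, $d\to\infty$, and $\log d=o(\log r)$. Write $a^2=2a_0\log r$ and $b^2=2b_0\log r$, with $a_0\ge b_0$ fixed.

By Theorem 2, recovery is impossible if $b_0<\vartheta$, however large $a_0$ is. If $\vartheta<b_0<1$ and $(1-\vartheta)/(b_0-\vartheta)$ is not an integer, Theorems 1 and 2 show that the critical value of $a_0$ is

$$1+\vartheta\left(\left\lfloor\frac{1-\vartheta}{b_0-\vartheta}\right\rfloor-1\right).$$

The boundary is thus a staircase with infinitely many steps. Table 1 lists the first four.

**Table 1.** The recovery boundary for $\vartheta=1/2$.

| Range of $b_0$ | $(3/4,1)$ | $(2/3,3/4)$ | $(5/8,2/3)$ | $(3/5,5/8)$ |
|---|---|---|---|---|
| Critical $a_0$ | $1$ | $3/2$ | $2$ | $5/2$ |

These results are asymptotic, and we have not studied the selector numerically. We also leave open the sharp boundary when $\log d$ is comparable to $b^2$.

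## Supplementary Material

Below, $c$ denotes a constant that may change from line to line. It may depend on $K$, $p$, $\eta$, and the predictor distribution. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over $\Theta$.

### S1. Proof of Proposition 1

The $\mathcal D$ columns of $\Omega_{\mathcal D}^{-1}\Omega_{\mathcal D,\cdot}$ form the identity, and its $\mathcal S$ columns vanish. Moreover,

$$\Omega_{\mathcal D}^{-1}\Omega_{\mathcal D,\cdot}\Sigma=\Omega_{\mathcal D}^{-1}I_{\mathcal D,\cdot}.$$

Hence $\Sigma u_j^*$ vanishes outside $\mathcal D$, and $\|u_j^*\|_\Sigma^2=v_j$. It follows that $u_j^{*T}\varepsilon$ is the residual from projecting $\varepsilon_j$ on the nondynamic errors, so $v_j\le\sigma_j^2$. Finally, $\|u_j^*\|_\Sigma^2\ge\phi\sum_i(u_j^*)_i^2\Sigma_{ii}\ge\phi\sigma_j^2$. ∎

### S2. Two concentration lemmas

These lemmas concern the responses before the data-dependent rescaling.

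**Lemma 1.** *Let $\widehat\Sigma$ be the residual covariance, with divisor $n'$, from $n'\ge\eta n/2$ fixed observations. Let $U\subset\mathbb R^r$ be a fixed subspace of dimension $k$, and let $x\geq0$ satisfy $k+x\le n'$. With probability at least $1-ce^{-x}$,*

$$|y^T(\widehat\Sigma-\Sigma)y'|\le c\{(k+x)/n\}^{1/2}\|y\|_\Sigma\|y'\|_\Sigma\quad\text{for all }y,y'\in U.$$

*Proof.* Evaluate the errors on a $\Sigma$-orthonormal basis of $U$. This gives an $n'\times k$ matrix $W$ with independent, centered, isotropic, sub-Gaussian rows. For such a matrix and $k+x\le n'$,

$$\|W^TW/n'-I\|\le c\{(k+x)/n'\}^{1/2}$$

with probability at least $1-2e^{-x}$ (Vershynin (2018, Theorem 4.6.1 and its proof)).

Passing to residuals subtracts at most $p+1$ terms $W^Thh^TW/n'$, where each $h$ is a fixed unit vector. By (2.1), every unit projection of $W^Th$ is sub-Gaussian with parameter $K$. A union bound over a $1/2$-net of size $5^k$ gives $\|W^Th\|^2\le8K^2(k\log5+x)$ with probability at least $1-e^{-x}$. ∎

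**Lemma 2.** *Let $\bar x=o(n)$ and $k\in\{0,1,2\}$. Uniformly over fixed matrices $\Lambda$ and $0<x\le\bar x$,*

$$\mathbb P\left\{\langle\Lambda,Z^{(k)}-\mu\rangle>(1+o(1))\|\Lambda\|_\Sigma(2xn/n_k)^{1/2}\right\}\le e^{-x}.$$

*Proof.* Let $\bar{\mathbf X}_k$ and $S_{X,k}$ be the predictor mean and covariance in part $k$. Then $Z^{(k)}-\mu=\sum_i\varepsilon^{(i)}g_i^T$, where $i$ runs over the observations in that part, $\varepsilon^{(i)}$ is the $i$th error vector, and

$$g_i=\sqrt n\,S_X^{1/2}(n_kS_{X,k})^{-1}(\mathbf X_i-\bar{\mathbf X}_k).$$

The strong law gives $\sum_ig_ig_i^T=(n/n_k)(I+o(1))$ and $\|g_i\|\le c(1+\|\mathbf X_i\|)/\sqrt n$.

If $\xi$ is centered, has variance one, and is sub-Gaussian with parameter $K$, then

$$\log\mathbb Ee^{t\xi}\le(t^2/2)\{1+c\min(1,|t|)\}.$$

This follows from Taylor's theorem for $|t|\le1$, and from the sub-Gaussian bound otherwise.

Take $\|\Lambda\|_\Sigma=1$. The variances of the terms $(\Lambda g_i)^T\varepsilon^{(i)}$ are at most $\|g_i\|^2$, and their sum is at most $(1+o(1))n/n_k$. Hence

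$$\log\mathbb Ee^{t\langle\Lambda,Z^{(k)}-\mu\rangle}\le\frac{t^2}2\Big\{(1+o(1))\frac n{n_k}+c\sum_i\|g_i\|^2\min(1,t\|g_i\|)\Big\}.$$

For $0\le t\le(2\bar x)^{1/2}$ and any fixed $\delta>0$, the strong law bounds the upper limit of the last sum by

$$c\,\mathbb E[(1+\|\mathbf X\|)^2\min\{1,\delta(1+\|\mathbf X\|)\}].$$

This tends to zero with $\delta$, so the sum is $o(1)$. Chernoff's bound completes the proof. ∎

### S3. Proof of Theorem 1

Since $\gamma=1+\tau/10$, we have $\gamma^5<1+\tau$ and $(1-2\eta)^{-1/2}<\gamma$. Also, $\log Q=\log M+O(w)$ and $x_d+\log Q=o(n)$. The assumption on $\Gamma$, together with $w=o(b^2)$, gives

$$\begin{aligned}
2\log Q+2w&\le\{(1+\tau)^{-1}+o(1)\}\,b^2,\\
2x_s&\le\{(1+\tau)^{-1}+o(1)\}\max(a^2,sb^2),\qquad 1\le s\le d.
\end{aligned}\tag{S.1}$$

In particular, $x_1=O(a^2)$.

**(a) Control of $\Lambda$.** Since $R_{ii}=1$, an update in Step 1 lowers $\|\Lambda\|_R^2$ by $\|(R\Lambda)_i\|^2>\eta^2$. When Step 1 ends, $\|(R\Lambda)_l\|\le\eta$ for all $l\notin E$. Adding $e_l\omega_l$ for any $l\in N$ therefore raises $\|\Lambda\|_R^2$ by at most $1+2\eta=\gamma$. Consequently, when the path has length $s$,

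$$\|\Lambda\|_R^2\le\gamma s.\tag{S.2}$$

Because $R$ is positive semidefinite, at most $\gamma s/\eta^2$ updates have occurred. Thus every search terminates, and $\Lambda$ and $u$ have at most $k$ nonzero rows for some $k=O(d+m)$.

If $\mathcal D\subset H$, only nondynamic rows are updated in Step 1, so that

$$\langle\Lambda,\mu\rangle=\sum_{l\in P}\langle\omega_l,\mu_l\rangle.\tag{S.3}$$

**(b) A good event for part 0.** Apply Lemma 1 with $x=k\log r+w$ to every coordinate subspace of dimension $\min(k,r)$. Apply Lemma 2 to both tails of each entry of $Z^{(0)}-\mu$, with $x=x_1$ for all rows and $x=w$ for the dynamic rows. Outside an event of probability $O(de^{-w})$, the following hold after rescaling:

- $\|y\|_R=(1+o(1))\|y\|_\Sigma$ for every $y$ with at most $k$ nonzero entries;
- $\|Z_i^{(0)}-\mu_i\|\le\kappa$ for every $i$;
- $\|Z_j^{(0)}-\mu_j\|=O(\sqrt w)$ for every $j\in\mathcal D$.

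Condition on part 0 and assume these properties. From now on, all parameters refer to the rescaled responses. This leaves $\Theta$ unchanged and makes $\Sigma_{ii}=1+o(1)$.

The second property gives $C_0\subset\mathcal D$, and $\|\mu_i\|\le2\kappa$ for $i\notin C_0$. For $j\in\mathcal D$, we have $\langle\omega_j,\mu_j\rangle\ge\|\mu_j\|-2\|Z_j^{(0)}-\mu_j\|$ and $\|\mu_j\|^2=(1+o(1))\theta_j$. Therefore

$$\langle\omega_j,\mu_j\rangle\ge(1-o(1))\max(b,a\sqrt{v_j}),\qquad j\in\mathcal D.\tag{S.4}$$

Now let $\Lambda$ have at most $k$ nonzero rows, and let $x\le x_d+\log Q$. For large $n$, Lemma 2 gives

$$\begin{aligned}
\mathbb P\{\langle\Lambda,Z^{(1)}-\mu\rangle>3\|\Lambda\|_R(x/\eta)^{1/2}\}&\le e^{-x},\\
\mathbb P\{\langle\Lambda,Z^{(2)}-\mu\rangle>\gamma\|\Lambda\|_R(2x)^{1/2}\}&\le e^{-x}.
\end{aligned}\tag{S.5}$$

In the first line $\Lambda$ may depend on part 0, and in the second on parts 0 and 1.

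**(c) Coefficients outside the list.** Suppose that $E\supset C_0$, and that Step 2 produces $u$ and $N$ with $N\cap\mathcal D=\emptyset$. We claim that

$$\sum_{i\ne j}|u_i|\,\|\mu_i\|=o(\sqrt{x_1})\,\|u\|_R.\tag{S.6}$$

If $Q\ge m$, the sum is zero. Otherwise $M=1/\phi$, and each $i\notin N\cup\{j\}$ satisfies

$$u_i^2\le\frac{\|u\|^2}{Q}\le\frac{2\|u\|_R^2}{\phi Q}\le2e^{-w}\|u\|_R^2.\tag{S.7}$$

At most $d$ terms of the sum are nonzero, and each has $\|\mu_i\|\le2\kappa=O(\sqrt{x_1})$. Since $de^{-w/2}\to0$, the claim follows.

**(d) Ideal searches.** For $C_0\subset C\subset\mathcal D$ and $j\in\mathcal D\setminus C$, define the *ideal search* by replacing both $H$ and $G$ with $\mathcal D$. It depends only on part 0. Throughout this search $E\subset\mathcal D$, so it is never abandoned and $u_j^*$ is always feasible in Step 2. Hence

$$\|u\|_R^2\le(1+o(1))v_j.\tag{S.8}$$

Define sets $C_0\subset C_1\subset\cdots$ recursively. Run the ideal searches with $C=C_t$, and draw their arrows on $\mathcal D\setminus C_t$. Form $C_{t+1}$ by adding each root that can be reached from every member of its ideal path.

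A nonempty finite directed graph has a strongly connected component with no outgoing arrow, and every vertex of that component is added. Thus $C_T=\mathcal D$ for some $T\le d$. The sets $C_t$ depend only on part 0, and this construction uses at most $d^2$ ideal searches.

**(e) Four further events.**

*Event 1: $\mathcal D\subset H\cap G$.* By (S.1) and (S.4), the mean of each statistic concerned exceeds its threshold by at least a fixed multiple of $b$. By (S.5) with $x=w=o(b^2)$, this event fails with probability at most $2de^{-w}$.

*Event 2: in the ideal searches, no nondynamic index examined in Step 1 lies in $H$, and no nondynamic index in a list $N$ lies in $G$.* By (a), there are $O(d^3)$ indices of the first kind, and by (S.5) each lies in $H$ with probability at most $e^{-w}$. There are at most $d^3Q$ indices of the second kind, and each lies in $G$ with probability at most $e^{-w}/Q$. The failure probability is $O(d^3e^{-w})$.

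*Event 3: at the end of every ideal search, each $B\in\{\Lambda,u\omega_j\}$ satisfies*

$$\langle B,Z^{(2)}-\mu\rangle\ge-\gamma\|B\|_R(2w)^{1/2}.$$

The failure probability is at most $2d^2e^{-w}$.

For the last event, condition on part 1 as well, so that $H$ is fixed. Given $C=C_t$, the pair $(\Lambda,u)$ after Step 2 is determined by the ordered path. Indeed, $G$ affects only whether the search continues and which member of $N$ is appended. Allowing every choice from $N$ gives at most $rQ^{s-1}$ pairs for paths of length $s$. This family does not depend on part 2.

*Event 4: for all $t\le T$, all $s\le d$, and all pairs in this family, each $B\in\{\Lambda,u\omega_j\}$ satisfies*

$$\langle B,Z^{(2)}-\mu\rangle\le\gamma\|B\|_R(2x_s)^{1/2}.$$

Since $rQ^{s-1}e^{-x_s}=e^{-w}$, the failure probability is at most $2d(d+1)e^{-w}$.

**(f) The actual rounds.** Assume Events 1–4, and suppose that a round starts with $C=C_t$.

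First take a dynamic root $j\notin C_t$. By Events 1 and 2, its search coincides with the ideal search. Let $s$ be the length of its path. By (S.2)–(S.4) and Event 3, the first statistic in (3.1) is at least $(1-o(1))b(s/\gamma)^{1/2}$. By (S.4), (S.6), (S.8), and Event 3, the second is at least

$$(1-o(1))a-o(\sqrt{x_1})-O(\sqrt w)=(1-o(1))a.$$

Their maximum is therefore at least $(1-o(1))\gamma^{-1/2}\max(a,b\sqrt s)$. This exceeds $\gamma^2(2x_s)^{1/2}$, by (S.1) and $\gamma^5<1+\tau$. Thus every dynamic root is certified, and all its arrows lead to dynamic responses. The accepted dynamic roots are exactly the members of $C_{t+1}\setminus C_t$.

Next take a nondynamic root $j$. If its path contains a dynamic response, then $j$ cannot be reached from that response, so $j$ is not accepted. If its search is abandoned, it is not certified.

In the remaining case, the search stops with a path containing no dynamic response. Then $\langle\Lambda,\mu\rangle=0$ by (S.3). Also $N\cap\mathcal D\subset N\cap G=\emptyset$, so (S.6) applies. By (S.2) and Event 4, both statistics in (3.1) are at most $(\gamma+o(1))(2x_s)^{1/2}$. Hence $j$ is not certified.

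By induction, the rounds produce $C_0,\dots,C_T=\mathcal D$, and the next round accepts nothing. The failure probabilities sum to $O(d^3e^{-w})$, which tends to zero because $\log(2d)=o(w)$. ∎

### S4. Proof of Theorem 2

Use Gaussian errors. Choose $\zeta\in\mathbb R^p$ with $n\zeta^T\Sigma_X\zeta=1$. For $\nu\in\mathbb R^r$, put $\beta=\nu\zeta^T$ and $\alpha=-\beta\mu_X$. Then $\theta_j$ is the square of the $j$th entry of $\nu$.

**Lemma 3.** *Let $\nu_1,\dots,\nu_J$ have distinct supports and share one precision matrix $\Omega$, where $J\to\infty$. Suppose that, for some $\nu_0$ and a fixed $\delta\in(0,1)$,*

$$(\nu_h-\nu_0)^T\Omega(\nu_h-\nu_0)\le2(1-\delta)\log J\quad\text{for all }h.$$

*Then the average probability of recovering the support tends to zero for every selector.*

*Proof.* Under $\mathbb P_h$, the log likelihood ratio $\ell_h$ against $\mathbb P_0$ is $N(\Delta_h^2/2,\Delta_h^2)$. Here $\Delta_h^2$ is the displayed quadratic form multiplied by $\sum_i\{\zeta^T(\mathbf X_i-\mu_X)\}^2$, which tends to one.

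Let $F_h$ be the event that the selector returns the support of $\nu_h$, and put $y=(1-\delta/2)\log J$. Then

$$\mathbb P_h(F_h)\le e^y\,\mathbb P_0(F_h)+\mathbb P_h(\ell_h>y).$$

The events $F_h$ are disjoint. By Chebyshev's inequality, the average over $h$ is at most $J^{-\delta/2}+O(1/\log J)$. ∎

Both constructions below have $\Sigma\preceq I$. Hence $\sigma_j\le1$, and the eigenvalues of the correlation matrix are at least $1/\lambda_{\max}(\Omega)$. Splitting the sequence into two subsequences, we may assume that one of the following cases holds for all $n$.

**Case 1: $\max(a^2,sb^2)\le2(1-\tau)L_s$ for some $s=s_n\le d$.** Put $\psi=2s/\tau$ and $q=\lfloor(M-1)/\psi\rfloor$.

Suppose first that $q\ge1$. Then $sq\le m$ and $q\ge M/(4\psi)$. Form $\lfloor r/(sq)\rfloor$ blocks of responses, each consisting of $s$ groups of size $q$. Within a block, let $\Pi$ be the orthogonal projection onto the vectors that are constant on each group and sum to zero. Its entries are

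$$\Pi_{il}=q^{-1}\big(\mathbf 1\{i,l\text{ are in the same group}\}-1/s\big).$$

Take $\Omega$ block diagonal, equal to $I+\psi q\Pi$ on every block and to the identity on the leftover responses. Then $\lambda_{\max}(\Omega)\le1+\psi q\le M\le1/\phi$.

Let $\mathcal D$ consist of one response from each group of a single block. Then $|\mathcal D|=s$ and $|\mathcal A|\le sq\le m$. Since $\Omega_{\mathcal D}=I+\psi(I-\mathbf 1\mathbf 1^T/s)$,

$$v_j=\frac1s+\frac{1-1/s}{1+\psi}\le\frac{1+\tau/2}s.$$

Set $\nu=z\mathbf 1_{\mathcal D}$, where $z^2=\max\{(1+\tau/2)a^2/s,\ b^2\}$. This model belongs to $\Theta$. Because $\Omega_{\mathcal D}\mathbf 1=\mathbf 1$,

$$\nu^T\Omega\nu=sz^2\le(1+\tau/2)\max(a^2,sb^2)\le2(1-\tau/2)L_s.\tag{S.9}$$

The number of choices of $\mathcal D$ is $J=\lfloor r/(sq)\rfloor q^s\ge rq^{s-1}/(2s)$. Therefore

$$\log J\ge L_s-s\log(4\psi).\tag{S.10}$$

If $q=0$, then $M<4\psi$. In this case take $\Omega=I$ and the $J=r$ vectors $\nu_h=ae_h$. These models belong to $\Theta$, and the final bound in (S.9) and the bound (S.10) again hold.

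In either situation, $s\log(4\psi)=o(sb^2)=o(L_s)$ by (2.3). Lemma 3 therefore applies with $\nu_0=0$ and $\delta=\tau/4$.

**Case 2: $b^2\le2(1-\tau)\log M$.** Here $M\to\infty$. Put $\psi=a^2/b^2$. Let $q=m+1$ if $\phi=0$, and $q=\lfloor(M-1)/\psi\rfloor$ otherwise. When $\phi>0$, the additional assumption gives $\log\psi=o(b^2)=o(\log M)$. Thus $\log q=(1-o(1))\log M$ in both situations.

Take $\Omega=I+\psi\mathbf 1\mathbf 1^T$ on the first $q$ responses, and the identity elsewhere. For $h\le q$, let $\nu_h=be_h$. Then $|\mathcal A|=q-1\le m$ and $v_h=1/(1+\psi)\le b^2/a^2$. If $\phi>0$, we also have $\lambda_{\max}(\Omega)=1+\psi q\le1/\phi$. All $q$ models therefore belong to $\Theta$.

Let $\nu_0$ be the average of the $\nu_h$. The entries of $\nu_h-\nu_0$ sum to zero, so

$$(\nu_h-\nu_0)^T\Omega(\nu_h-\nu_0)=b^2(1-1/q).$$

Lemma 3 applies with $J=q$ and $\delta=\tau/2$.

In each case, all the hypotheses share the same $\Sigma$, so revealing it does not help. ∎

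### S5. Proof of Theorem 3

In this section, $c$ is the constant in the theorem. By Proposition 1, the class equals $\Theta$ with $a^2=2c\log r$ and $b^2=\phi a^2$. Condition (2.3) holds, and $\log(a/b)=O(1)=o(b^2)$. Since $\log M=O(1)$, we have $2L_s=a^2/c+o(sb^2)$ uniformly in $s$, and hence $\Gamma\to c$. Part 2 now follows from Theorem 2.

For part 1, the proof of Theorem 1 uses three properties of $u$: its sparsity, (S.6), and (S.8). We check these for forward selection.

Since $k_1\log r=o(n)$, we may enlarge $k$ to exceed $k_1+m+1$, which gives the required sparsity. Because $Q\ge e^w$, the first two inequalities in (S.7) give $u_i^2\le2e^{-w}\|u\|_R^2/\phi$. Thus (S.6) still holds.

For (S.8), consider an ideal search, so that $\mathcal A\cap E=\emptyset$. Let $u$ be a forward selection iterate, with selected set $F$. Put $g=Ru$ and $h=u-u_j^*$. Then $g$ vanishes on $F$, and $h$ is supported on $F\cup\mathcal A$. Using $\|h\|_R^2\ge\phi\|h\|^2/2$, we obtain

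$$\Delta:=\|u\|_R^2-\|u_j^*\|_R^2=2g^Th-\|h\|_R^2\le\frac{2\|g_{\mathcal A}\|^2}{\phi}\le\frac{2m}\phi\max_{i\notin E}g_i^2.$$

The next step lowers $\|u\|_R^2$ by at least $\max_{i\notin E}g_i^2$. So, while $\Delta$ is positive, each step multiplies it by at most $1-\phi/(2m)$. If the candidates are exhausted, then $\Delta\le0$.

Initially $\Delta\le1$, and $k_1/m\to\infty$, so the final value satisfies $\Delta\le o(1)$. Since $v_j\ge(1-o(1))\phi$, this proves (S.8).

Finally, there are at most $r+1$ rounds, each with at most $r$ searches. A search makes $O(r+d)$ examinations in Step 1 and at most $d$ calls to forward selection. The running time is therefore polynomial. ∎

### S6. Proof of Theorem 4

**Part 1.** Put $x'=(n\lambda_nm\log r)^{1/2}$, so that $x'\to\infty$ and $x'=o(n\lambda_n)$. Apply Lemma 1 with $x=(2m+1)\log r+x'$ to all coordinate subspaces of dimension $\min(2m+1,r)$. With probability $1-O(e^{-x'})$, its conclusion holds on all of them, with a relative error $\delta$ satisfying $\delta^2=o(\lambda_n)$. Assume this event and $\widehat{\mathcal D}=\mathcal D$.

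Fix $j\in\mathcal D$, and let $V_j=u_j^{*T}\widehat\Sigma u_j^*=(1+o(1))v_j$. Every vector $u$ allowed in $\widehat v_j(\mathcal D^c)$ has the form $u_j^*+h$, where $h$ and $u_j^*-e_j$ together use at most $2m$ nondynamic coordinates. By Proposition 1, $h^T\Sigma u_j^*=0$. For $\delta\le1/4$, it follows that

$$u^T\widehat\Sigma u-V_j\ge(1-\delta)\|h\|_\Sigma^2-2\delta\|h\|_\Sigma\sqrt{v_j}\ge\tfrac12\|h\|_\Sigma^2-4\delta^2v_j.\tag{S.11}$$

Hence $V_j-4\delta^2v_j\le\widehat v_j(\mathcal D^c)\le V_j$.

If $l\in\mathcal S$, then $u_j^*$ remains feasible after $l$ is removed. For large $n$ and every $j\in\mathcal D$,

$$\widehat v_j(\mathcal D^c\setminus\{l\})\le V_j\le(1+\lambda_n)\widehat v_j(\mathcal D^c),$$

so $l\notin\widehat{\mathcal A}$.

If $l\in\mathcal A$, choose $j$ with $\rho_{jl}^2\ge4\lambda_n$. Any allowed $u$ with $u_l=0$ satisfies

$$v_j+\|h\|_\Sigma^2=\|u\|_\Sigma^2\ge\frac{v_j}{1-\rho_{jl}^2}\ge(1+4\lambda_n)v_j.$$

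By (S.11), $\widehat v_j(\mathcal D^c\setminus\{l\})\ge V_j+(2\lambda_n-4\delta^2)v_j>(1+\lambda_n)V_j$ for large $n$. Thus $l\in\widehat{\mathcal A}$.

**Part 2.** By part 1, it suffices to treat the regression that uses the true sets. Let $\mathbb X_c$ be the centered predictor matrix, and let $\Pi_{\mathcal A}$ project onto the span of the centered ancillary responses. Given these responses, $\operatorname{vec}(\widehat\beta-\beta_{\mathcal D})$ is centered Gaussian with covariance

$$\{\mathbb X_c^T(I-\Pi_{\mathcal A})\mathbb X_c\}^{-1}\otimes\Omega_{\mathcal D}^{-1}.$$

Rotation invariance of the Gaussian errors gives

$$\mathbb E(\mathbb X_c^T\Pi_{\mathcal A}\mathbb X_c)=\frac{|\mathcal A|}{n-1}\,\mathbb X_c^T\mathbb X_c.$$

Since $m=o(n)$, Markov's inequality shows that $\mathbb X_c^T(I-\Pi_{\mathcal A})\mathbb X_c/n\to\Sigma_X$ in probability. The stated limit follows. ∎

## References

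An, B. and Zhang, B. (2017). Simultaneous selection of predictors and responses for high dimensional multivariate linear regression. *Statistics & Probability Letters* **127**, 173–177.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *The Annals of Statistics* **46**, 1837–1875.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli* **26**, 2605–2638.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics* **38**, 1686–1732.

Hu, J., Huang, J., Liu, X. and Liu, X. (2023). Response best-subset selector for multivariate regression with high-dimensional response variables. *Biometrika* **110**, 205–223.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research* **15**, 2723–2772.

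Khare, K. and Su, Z. (2024). Response variable selection in multivariate linear regression. *Statistica Sinica* **34**, 1325–1345.

Li, J. and Zhong, P.-S. (2017). A rate optimal procedure for recovering sparse differences between high-dimensional means under dependence. *The Annals of Statistics* **45**, 557–590. Preprint version: arXiv:1410.2839.

Mallat, S. G. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing* **41**, 3397–3415.

Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. In *Proceedings of the 33rd Conference on Learning Theory*. arXiv:1703.04886.

Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing* **24**, 227–234.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, 615–622.

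Oda, R., Yanagihara, H. and Fujikoshi, Y. (2021). On model selection consistency using a kick-one-out method for selecting response variables in high-dimensional multivariate linear regression. Technical report TR21-07. Hiroshima University.

Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* **20**, 2807–2832.

Su, Z., Zhu, G., Chen, X. and Yang, Y. (2016). Sparse envelope model: Efficient estimation and response variable selection in multivariate linear regression. *Biometrika* **103**, 579–593.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *The Annals of Statistics* **37**, 2178–2201.

Wolfowitz, J. (1957). The coding of messages subject to chance errors. *Illinois Journal of Mathematics* **1**, 591–606.
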